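# Prediction of Infinite Words with and without Sensing Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor masters an infinite word if it guesses all but finitely many of its symbols correctly. Smith proved that a single one-way multihead finite automaton can master every multilinear word when its heads can sense one another, and asked whether sensing is necessary. We show that it is not, even when the linear exponents of multilinear words are replaced by polynomials. For exponents of degree at most $d$, we show that $d+11$ heads without sensing suffice and that $d+1$ do not. With sensing, one predictor handles all degrees at once. For each $k$, we also give a sensing predictor which masters every morphic word with growth $O(n^k)$.

## 1 Introduction

Suppose that an agent watches a stream of symbols and tries to anticipate each one. It cannot write, and its internal memory is finite, but it may keep a few pointers into the stream and move them forward. Which laws can such an agent discover?

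The answer might depend on a small detail. If the agent can tell when two pointers meet, then their distance serves as a counter, and the agent can measure lengths and work through a list of hypotheses. Otherwise it can only compare the symbols under its pointers. In a repetitive stream, two distant pointers may then be indistinguishable from two coincident ones for a very long time.

Smith [9] modeled such agents as multihead deterministic finite automata (multi-DFAs). His main theorem gives a 10-head predictor with sensing which masters every multilinear word, such as `abaabaaab`$\cdots$. He left open whether any multi-DFA can do this without sensing.

### 1.1 Our contributions

We answer Smith's question affirmatively, for a larger class of words. A multipolynomial word is built from powers whose exponents grow polynomially, and the multilinear words are those of degree at most 1. For every $d\ge1$, we construct a predictor with $d+11$ heads and no sensing which masters every word of degree at most $d$. For multilinear words it uses 12 heads, two more than Smith's sensing predictor.

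We then show that at least $d+2$ heads are needed. The construction is therefore optimal up to an additive constant, and no predictor without sensing handles all degrees.

Finally, we show that one sensing predictor does handle all degrees, so sensing increases predictive power in general. The same method applies to morphic words with growth $O(n^k)$ for any fixed $k$. Smith's theorem is the case $k=2$ of this last result, by [10]. Table 1 gives a summary.

| | multilinear | degree $\le d$ | multipolynomial | morphic, growth $O(n^k)$ |
|---|---|---|---|---|
| multi-DFA | ✓ Theorem 1 | ✓ Theorem 1 | × Theorem 2 | ? for $k\ge3$ |
| sensing multi-DFA | ✓ [9] | ✓ Theorem 1 | ✓ Theorem 3 | ✓ Theorem 4 |

**Table 1:** Whether a single predictor of the given kind masters the whole class, over an alphabet with at least two symbols.

### 1.2 Related work

The closest work is [9], from which we take the model and the idea of extrapolating from heads placed in earlier segments of the word. Our Lemmas 2 and 4 extend its normal form and its analysis of the "tortoise and hare" routine (Theorems 7 and 8 there), and the proof of Lemma 4 follows Smith's argument. In [10], morphic words of polynomial growth are characterized by nested products, a result we use in Section 4.

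Words with polynomial block lengths are studied under finite-state transduction in [3, 4]. Block lengths are transformed affinely in that setting, and our lower bound uses a multihead analogue of this fact. For language recognition, the power of additional heads is studied in [11] and that of sensing in [2]. More recently, multihead finite-state gamblers are considered in [1]. In [7], mistake bounds are proved for repetitive sequences, including morphic words. The predictors there have writable memory, and the bounds grow with the length of the input.

Section 4 combines identification by enumeration [6] with the universality of counter machines [8] and the compression of counters by a constant factor [5]. The weights in Section 3 are those of Richardson extrapolation.

### 1.3 Outline of paper

Section 2 defines the words and predictors. Section 3 gives the upper and lower bounds without sensing, and Section 4 treats sensing predictors. Section 5 lists open questions. Appendix A contains the full proof of the upper bound.

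## 2 Preliminaries

### 2.1 Words

Fix a finite alphabet $A$. The symbols of an infinite word $\alpha$ are $\alpha[1],\alpha[2],\dots$, and we put $\alpha[0]=\triangleright$, a marker outside $A$. A word is **ultimately periodic** if it equals $qr^\omega$ for a string $q$ and a non-empty string $r$. It is **multipolynomial of degree at most $d$** if it equals

$$q\prod_{n\ge0}r_1^{f_1(n)}r_2^{f_2(n)}\cdots r_m^{f_m(n)},$$

where the $r_i$ are non-empty strings and the $f_i$ are rational polynomials of degree at most $d$, not all zero, which map nonnegative integers to nonnegative integers. The case $d=1$ gives the **multilinear** words. No bound is placed on $m$, the strings, or the coefficients.

For $P\ge1$, a position $x\ge P$ is a **$P$-mark** of $\alpha$ if $\alpha[x]\ne\alpha[x-P]$.

### 2.2 Predictors

We use the model of [9]. A **multi-DFA predictor** has a finite control and finitely many read-only heads, which start at position 0. Depending on the state and the scanned symbols, a transition changes the state, moves some of the heads one square to the right, and names a symbol of $A$. The **guess** for position $x$ is the symbol named by the first transition which moves any head onto $x$. The predictor **masters** $\alpha$ if every position $x\geq 1$ receives a guess and only finitely many guesses are wrong.

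The transitions of a **sensing** predictor may also depend on which heads coincide. Predictors have no sensing unless we say so. We use the same symbol for a head and its position.

## 3 Prediction by multi-DFAs

### 3.1 Upper bound

**Theorem 1.** *For every alphabet $A$ and every $d\ge1$, some multi-DFA predictor with $d+11$ heads masters every multipolynomial word over $A$ of degree at most $d$. In particular, a 12-head predictor without sensing masters every multilinear word over $A$.*

The predictor is given in Algorithm 1. Its heads are a **clock** $u,v,u',v'$, a **ruler** $z_0,z_1,z_2,z_3$, a **shuttle** $h$, **followers** $t_0,\dots,t_d$, and a companion $y$ of $t_0$. A configuration has **width** $P$ if

$$z_i=z_0-iP,\qquad y=t_0-P,\qquad z_1\le h\le z_0,\qquad t_d\le\dots\le t_0\le z_0. \tag{1}$$

The initial width is 0. At width $P\ge1$, "mark" means $P$-mark. The predictor can tell whether $z_0$ or $t_0$ is on a mark by comparing it with $z_1$ or $y$, respectively.

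For $0\le i\le d$, define

$$w_i=\prod_{0\le j\le d,\ j\ne i}\frac{2^j}{2^j-2^i},\qquad c_i=w_0+\dots+w_i.$$

By Lagrange interpolation,

$$p(0)=\sum_{i=0}^d w_i\,p(2^i)\quad\text{for every polynomial } p \text{ of degree at most } d. \tag{2}$$

In particular $c_d=1$. The sign of $w_i$ is $(-1)^i$, and $|w_{i+1}/w_i|=(1-2^{i-d})/(2^{i+1}-1)<1$. Hence every $c_i$ is positive. For $d=1$ we have $c_0=2$ and $c_1=1$.

---

**Algorithm 1** A predictor for words of degree at most $d$. The finite control stores the flags $F_0,F_1$, the set of attached followers, whether chase mode is on, and a rational number $c$ with finitely many possible values. Outside WIDEN and NARROW, $y$ moves exactly when $t_0$ does. We write $t_{-1}$ for $z_0$. Unspecified guesses are arbitrary.

```
loop
    move v, v'
    repeat  move u, v;  WIDEN;  TRIAL  until α[u] ≠ α[v]
    repeat  move u', v';  NARROW  until α[u'] ≠ α[v']

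procedure WIDEN
    move z_0, z_1, z_2, h, t_0 by 3, 2, 1, 2, 1 squares respectively

procedure NARROW
    HOP
    move h if α[h] ≠ α[z_0]
    move z_1, z_2, z_3, y by 1, 2, 3, 1 squares respectively

procedure STEP
    move z_1
    move z_0, z_2, z_3, h and the attached followers, guessing α[z_1]
    if in chase mode then
        for i = 0 to d:  move t_i if α[t_i] ≠ α[t_{i-1}]    (a chase move)

procedure HOP
    repeat STEP until α[z_2] ≠ α[z_3]
    repeat STEP until α[z_0] ≠ α[z_1]

procedure PROBE
    HOP;  HOP
    for i = 0, 1:  F_i ← (α[h] ≠ α[z_i] after some STEP of these two hops)

procedure SWEEP(i)
    while F_i do
        if i = 0 then (move h;  STEP) else (STEP without moving h)
        PROBE

procedure WAIT
    SWEEP(1);  SWEEP(0)

procedure TRIAL
    attach all followers
    HOP;  PROBE;  SWEEP(0)
    repeat WAIT in chase mode until a whole WAIT makes no chase move
    for i = d down to 1:  detach t_i, then call WAIT 2^(i-1) times
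    detach t_0;  WAIT
    MATCH

procedure MATCH
    loop
        c ← 0
        for i = d down to 0 do                               (stage i)
            repeat
                move t_0, ..., t_i
                if i ≥ 1 then done ← (α[t_i] ≠ α[t_0])
                         else done ← (t_0 is on a mark)
                c ← c + c_i
                while c ≥ 1 do
                    c ← c − 1
                    if i = d or (i = 0 and done and c < 1)
                        then STEP, guessing α[t_0] in place of α[z_1]
                        else STEP
                return if, in this iteration of the repeat loop,
                    z_0 read a symbol other than the one guessed for it,
                    or z_0 and t_0 entered different numbers of marks
            until done
```

---

*Proof (Sketch).* A word of degree at most $d$ which is not ultimately periodic splits into long segments, each periodic after a bounded prefix. If $P$ is a suitable common period and the segments are much longer than $P$, then HOP advances the ruler by one segment. Under the same conditions, two distinct heads within distance $P$ disagree near every segment boundary. The shuttle can therefore count to $P$ without sensing. TRIAL uses this ability to collect the followers and leave $t_i$ exactly $2^i\cdot4P$ segments behind the ruler. MATCH then extrapolates the segment lengths by (2).

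The difficulty is that unsuccessful trials may make $P$ large compared with the segments, and then the comparisons above cannot be trusted. The clock resolves this. The pair $u,v$ raises the width until it sees a mismatch. The pair $u',v'$ then rereads the same squares and lowers the width by the same amount. So the width returns exactly to 0, although the predictor never tests it. These excursions have unbounded height, and hence each fixed width is tried arbitrarily far into the word. Appendix A gives the full proof. □

### 3.2 Lower bound

**Theorem 2.** *Let $|A|\ge2$ and $d\ge1$. No multi-DFA predictor with at most $d+1$ heads masters every multipolynomial word over $A$ of degree at most $d$. Consequently no multi-DFA predictor masters every multipolynomial word over $A$.*

*Proof.* Let $M$ have $k\le d+1$ heads, let $\mathtt0,\mathtt1$ be distinct symbols of $A$, and put $m=(d+1)(2k+2)$. For a vector $\mathbf c=(c_{i,e})$ of $m(d+1)$ positive integers, let

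$$f_i(n)=\sum_{e=0}^d c_{i,e}n^e,\qquad \alpha_{\mathbf c}=\prod_{n\ge0}\ \prod_{i=0}^{m-1}\mathtt0^{f_i(n)-1}\mathtt1 .$$

We will find a nonzero polynomial which vanishes at every $\mathbf c$ such that $M$ masters $\alpha_{\mathbf c}$. This suffices, since a nonzero polynomial cannot vanish at all vectors of positive integers.

Suppose $M$ masters $\alpha_{\mathbf c}$. Let $b_0=0$, and let $b_j$ be the position of the $j$th $\mathtt1$. Segment $j$ is the interval $[b_j,b_{j+1})$, and its type is $j\bmod m$. Thus segment $nm+i$ has length $f_i(n)$. The offset of a head is its distance from the start of its segment. A *crossing* is a move of one head onto a $\mathtt1$, by which it leaves a segment.

*Choosing a window.* Window $n$ consists of the transitions after $b_{nm}$ is first reached, up to and including the one which first reaches $b_{(n+1)m}$. At most $k(n+1)m$ crossings occur by the end of window $n$. So infinitely many windows contain at most $km$ crossings. Fix one in which all guesses are correct.

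Call segments $nm,\dots,nm+m-1$ *new*. Call an earlier segment *old* if some head leaves it during the window. Each new segment is left during the window, so there are at most $(k-1)m\le dm$ old segments. Call a type *scarce* if at most $d$ old segments have that type. At least $m-dm/(d+1)=2k+2$ types are scarce.

*The new lengths are affine functions of the old lengths and the initial offsets.* A *mode* is a state together with the scanned symbols. As long as every moving head lands on $\mathtt0$, the mode evolves under a fixed map of a finite set. So there is an $R\ge1$, depending only on $M$, such that every sequence of transitions arising from this map has period $R$ from its $R$th term on.

Cut the window after each transition which contains a crossing. This gives at most $km$ stretches. Consider a stretch of $T$ transitions. Write $T=r+Rx$, where $x=0$ if $T<2R$, and $R\le r<2R$ otherwise. During the stretch, each head $h$ moves $a_h+\nu_hx$ squares. Here $\nu_h\le R$ is its displacement per period, and $a_h,\nu_h$ depend only on $r$ and the starting mode. Let $o_h$ be its offset at the start of the stretch.

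The last transition moves some head $h$ onto a $\mathtt1$, say at position $p$. Suppose $x\ge1$. Then transition $T-R$ is the same as transition $T$, so $\nu_h\ge1$. There are two cases.

- Position $p$ has been reached before. Then $o_h+a_h+\nu_hx$ equals the length of an old segment, or of a new segment whose end was reached in an earlier stretch.
- Position $p$ has not been reached before. Then transition $T$ names $\mathtt1$. So does transition $T-R$, which moves $h$ onto the $\mathtt0$ at $p-\nu_h$. As no guess is wrong, some head $h'$ was already at or beyond $p-\nu_h$. Just before transition $T$, this head lies in $[p-\nu_h+\nu_{h'},\,p)$. Hence $\nu_{h'}<\nu_h$, the two heads began the stretch in the same segment, and
$$(o_h+a_h+\nu_hx)-(o_{h'}+a_{h'}+\nu_{h'}x)=\kappa\quad\text{for some }\kappa\in\{0,\dots,R\}.$$

In either case we can solve for $x$ as an affine function of the offsets and of segment lengths already available. This is trivially so when $x=0$. The offsets after the stretch are then affine functions of the same quantities. So is $o_h+a_h+\nu_hx$, the length of the segment which $h$ has just left. Induction over the stretches proves the claim.

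Let $j_h$ be the segment of head $h$ at the start of the window. The *trace* of the window records:

- for each stretch, the starting mode, $r$, the crossing heads, and the equation used for $x$, including the choices of $h,h',\kappa$;
- the residues $j_h\bmod m$, and all equalities among the numbers $j_h+t$ and $nm+t$ for $0\le t\le km$.

There are finitely many possible traces, independently of $\mathbf c$ and $n$. The trace determines the scarce types and the affine functions above.

*Counting parameters.* Fix a trace. Take as parameters $n$, the $k$ numbers $\lfloor j_h/m\rfloor$, and the $k$ initial offsets. Each old length is a value of some $f_i$ at an argument of the form $\lfloor j_h/m\rfloor+\text{constant}$, and this argument is less than $n$.

For each type $i$ which is not scarce, add the $d+1$ coefficients of $f_i$ as parameters. For each scarce type $i$, add $d$ values of $f_i$: the lengths of its old segments, followed by as many of $f_i(n+1),f_i(n+2),\dots$ as are needed.

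All old lengths are now polynomials in the parameters, and hence so are all new lengths. For a scarce type $i$, this supplies the further value $f_i(n)$. Interpolation at $d+1$ distinct arguments then expresses the coefficients of $f_i$ as rational functions of the parameters.

Thus the $m(d+1)$ coordinates of $\mathbf c$ are given by rational functions, determined by the trace, of at most

$$(2k+1)+m(d+1)-(2k+2)<m(d+1)$$

parameters. These functions are algebraically dependent. So some nonzero polynomial vanishes at every $\mathbf c$ which admits this trace. The product of these polynomials over all traces is the polynomial we sought. □

## 4 Prediction by sensing multi-DFAs

With sensing, two heads can represent a counter. Operating the counter moves its heads forward, however, and they must not overtake the head which makes the guesses. We first give a condition under which this can be arranged.

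A **generator** is a counter machine which, given an integer $e\ge1$, outputs an infinite sequence of pairs $(r_j,L_j)$ in two designated counters. Here $r_j$ is a coded non-empty string and $L_j\ge1$. Put

$$\beta_e=r_1^{L_1}r_2^{L_2}\cdots,\qquad N_j=\sum_{i<j}|r_i|L_i.$$

The generator is **fast** if there is a constant $C$ such that, for each $e$, only finitely many distinct strings $r_j$ occur, $j=o(N_j)$, and the $j$th pair is output within $CN_j+O_e(1)$ steps. A subscript $e$ means that the implied constant may depend on $e$.

**Lemma 1.** *For every fast generator, some sensing multi-DFA predictor masters all of the words $\beta_e$.*

*Proof.* We first describe a machine with two heads $z,z'$ and finitely many counters, one of which holds the position of $z$. It makes attempts $e=1,2,\dots$ in turn.

In attempt $e$, it runs the generator from the beginning, adding up lengths until it finds $N_j\ge z$, and moves $z$ to $N_j$. It handles the pair $(r_j,L_j)$, and each later pair, as follows. It moves $z'$ up to $z$. It advances $z$ by $|r_j|$ squares, guessing the symbols of $r_j$. Then, $(L_j-1)|r_j|$ times, it moves $z'$ and afterwards moves $z$, guessing $\alpha[z']$. The attempt ends as soon as $z$ reads a symbol different from one of these guesses.

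If the input is $\beta_e$, then attempt $e$ cannot end. So some attempt runs forever. In that attempt, handling a pair costs $O(1)$ counter operations per symbol, plus a bounded amount per pair. Since $j=o(N_j)$, the total number of counter operations made before $z$ leaves position $x$ is at most $C'x+O(1)$. The integer $C'$ depends only on the generator, while the additive constant may depend on the input.

Let $K=2C'$. Represent each counter as $K\delta+\rho$, where $\delta$ is the distance between two heads and $0\le\rho<2K$ is kept in the finite control. When $\rho$ would become $2K$, move the front head and set $\rho=K$. When it would become $-1$, move the rear head and set $\rho=K-1$. Sensing provides the zero test.

At least $K$ operations separate consecutive moves of these heads. So when $z=x$, they are at positions at most $x/2+O(1)$. Eventually only $z$ reaches new squares, and its guesses are correct. □

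Below, $e$ encodes a finite description of a word. A fixed counter machine can extract any entry of that description [8], at a cost of $O_e(1)$ steps.

**Theorem 3.** *For every alphabet $A$, some sensing multi-DFA predictor masters every multipolynomial word over $A$, regardless of its degree.*

*Proof.* Every such word has a description in which $q$ is non-empty, all coefficients of each $f_i$ up to its degree are positive integers, and some $f_i$ is nonconstant. For an ultimately periodic word, use $q\prod_n r^{n+1}$. Otherwise, let $H$ be a common denominator of the coefficients and group the factors of the product $H$ at a time. The resulting exponents $f_i(Hn+a)$, $0\le a<H$, have integer coefficients. Delete those which are zero, and shift $n$ by moving sufficiently many initial factors into $q$.

Enumerate these descriptions effectively. The generator outputs $(q,1)$ and then the pairs $(r_i,f_i(n))$ in order, evaluating $f_i(n)$ by Horner's rule. Multiplying a positive integer $x$ by $n\geq1$ costs $O(xn)$ steps. For $n\ge2$, each intermediate value is at least twice the previous one. So an evaluation costs $O(f_i(n))+O_e(1)$ steps, where the first constant is independent of the degree.

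The length of the $n$th factor of the product is a nonconstant polynomial in $n$. It therefore tends to infinity and is negligible compared with the total length of the preceding factors. So the generator is fast, and Lemma 1 applies. □

A word is **morphic with growth $O(n^k)$** if it is a letter-to-letter image of $\varphi^\omega(a)$, where $\varphi$ is a morphism prolongable on $a$ and $|\varphi^n(a)|=O(n^k)$.

A **pattern** is a function $W$ from positive integers to strings, built recursively as a concatenation of one or more terms. A term is a constant non-empty string, or $n\mapsto W'(1)\cdots W'(n)$, or $n\mapsto W'(n)\cdots W'(1)$, where $W'$ is a pattern. The depth of $W$ is 1 if all its terms are constant, and otherwise is one more than the greatest depth of such a $W'$. By Proposition 1 and Theorem 3 of [10], the morphic words with growth $O(n^k)$ are exactly the words $q\prod_{n\ge1}W(n)$ with $W$ of depth at most $k$.

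**Theorem 4.** *For every alphabet $A$ and every $k\ge2$, some sensing multi-DFA predictor masters every morphic word over $A$ with growth $O(n^k)$.*

*Proof.* Enumerate the pairs $q,W$ with $W$ of depth between 2 and $k$. Words of depth 1 are ultimately periodic and also have descriptions of depth 2.

The generator outputs $(q,1)$ if $q$ is non-empty, and then evaluates $W(1),W(2),\dots$ by nested loops. For each of the at most $k$ levels, it stores the current term, the argument, and the number of iterations left. It outputs a constant term $r$ as $(r,1)$. A term formed from a pattern of depth 1 is a power $r^n$, and is output as the single pair $(r,n)$ at cost $O(n)+O_e(1)$. Managing the other loops costs $O_e(1)$ steps per iteration, amortized.

If $W$ has depth $s\ge2$, induction on $s$ shows that $|W(n)|=\Theta_e(n^{s-1})$, and that evaluating $W(n)$ involves $O_e(n^{s-2})$ pairs and loop iterations. Its cost is therefore $O(|W(n)|)+O_e(n^{s-2})$. Also, $|W(n)|$ is negligible compared with $\sum_{i<n}|W(i)|$. So the generator is fast, and Lemma 1 applies. □

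## 5 Conclusion

Sensing is unnecessary for predicting multilinear words, or multipolynomial words of any bounded degree, but it is necessary when the degree is unbounded. The least number of heads without sensing for degree $d$ lies between $d+2$ and $d+11$, and we do not know its exact value even for $d=1$. We also leave open whether Theorem 4 holds without sensing for $k\ge3$, and whether its number of heads must grow with $k$.

## A Prediction of words of bounded degree

This appendix proves Theorem 1. We establish a normal form and the properties of its marks, analyze the clock and the trials, and finish with the main loop. Throughout, $M$ is the predictor of Algorithm 1. We call a word **proper** if it is multipolynomial of degree at most $d$ and is not ultimately periodic.

### A.1 Normal form for proper words

**Lemma 2.** *Let $\alpha$ be proper. There are integers $m,\ell\ge1$, positions $b_0<b_1<\cdots$, and infinite words $\tau_j=\tau_j(0)\tau_j(1)\cdots$ such that, with $g_j=b_{j+1}-b_j$, the following hold for every $j\geq0$.*

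*(a) $\tau_{j+m}=\tau_j$, and $\tau_j(x+\ell)=\tau_j(x)$ for all $x\ge\ell$.*

*(b) $\alpha[b_j+x]=\tau_j(x)$ for $0\le x<g_j$, and $\alpha[b_{j+1}]\ne\tau_j(g_j)$.*

*(c) The map $n\mapsto g_{j+nm}$ is a polynomial of degree at most $d$, and $g_{j+m}-g_j$ is a positive multiple of $\ell$.*

*Proof.* Some exponent of $\alpha$ is nonconstant. Group each power having a nonconstant exponent with the constant powers just before it, and absorb the first group into the prefix. This gives $\alpha=q'W_0W_1\cdots$ with $W_k=p_ks_k^{e_k}$. For some $m'$, the strings $p_k,s_k$ depend only on $k\bmod m'$. On each residue class, $|W_k|$ is a nonconstant polynomial of degree at most $d$ with positive leading coefficient. Let $W_k$ begin at position $a_k$, and put $\sigma_k=p_ks_k^\omega=W_ks_k^\omega$.

Call $k\ge1$ *visible* if $\sigma_k\ne s_{k-1}^\omega$, and in that case let $\lambda_k$ be the length of the longest common prefix of these two words. Visibility and $\lambda_k$ depend only on $k\bmod m'$. If $k$ is not visible, then $\sigma_{k-1}=W_{k-1}\sigma_k$. So visible indices exist, since otherwise $\alpha=q'\sigma_0$ would be ultimately periodic.

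Let $k<k'$ be consecutive visible indices, large enough that $\lambda_k<|W_k|$ and $\lambda_{k'}<|W_{k'}|$. Then $\sigma_k=W_k\cdots W_{k'-1}s_{k'-1}^\omega$. So $\alpha$, read from $a_k$, first differs from $\sigma_k$ at position $a_{k'}+\lambda_{k'}$.

Let the $b_j$ be the positions $a_k+\lambda_k$ for large visible $k$. Let the corresponding $\tau_j$ be $\sigma_k$ with its first $\lambda_k$ symbols removed. Then (b) holds. Also (a) holds if $m$ is the number of visible residues and $\ell$ is a common multiple of the $|s_k|$ exceeding every $|p_k|$.

We have $g_j=|W_k|+\dots+|W_{k'-1}|+\lambda_{k'}-\lambda_k$. On each residue class modulo $m$, this is a nonconstant polynomial of degree at most $d$ with positive leading coefficient. Discard finitely many $b_j$ so that these polynomials are strictly increasing. An integer-valued polynomial is periodic modulo $\ell$, so replacing $m$ by a suitable multiple gives (c). □

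For a proper word, we fix these data. **Segment** $j$ is the interval $[b_j,b_{j+1})$. A position $x$ in it has **offset** $x-b_j$, and we write $\operatorname{seg}(x)=j$.

By (c), $g_j\to\infty$. If $d'$ is the largest degree occurring in (c), then $g_j=O(j^{d'})$ and $b_j=\Theta(j^{d'+1})$. Hence $b_{j+1}/b_j\to1$.

**Lemma 3.** *Let $\alpha$ be proper and let $P$ be a positive multiple of $\ell$. The following hold for all sufficiently large $j$.*

*(a) Position $b_j$ is a $P$-mark. The set of offsets of the $P$-marks in segment $j$ lies in $[0,2P)$ and depends only on $j\bmod m$.*

*(b) For every $1\le\delta\le P$, at least one of $b_j$ and $b_j-\ell$ is a $\delta$-mark.*

*(c) The factor $\alpha[b_j..b_{j+m+1}]$ has no occurrence beginning before $b_j$.*

*Proof.* We may assume that the segments involved are longer than $4P$.

(a) We have $\alpha[b_j-P]=\tau_{j-1}(g_{j-1}-P)=\tau_{j-1}(g_{j-1})\ne\alpha[b_j]$. At an offset $x<P$, the symbols compared are $\tau_j(x)$ and $\tau_{j-1}(g_{j-1}+x-P)$. Both are determined by $x$ and $j\bmod m$, because $g_{j-1}\bmod\ell$ is determined by $j\bmod m$. At an offset $x\ge P$, the symbols compared are $\tau_j(x)$ and $\tau_j(x-P)$. These are again determined by $x$ and $j\bmod m$, and they agree if $x\ge2P$.

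(b) Otherwise $\alpha[b_j]=\alpha[b_j-\delta]=\alpha[b_j-\delta-\ell]=\alpha[b_j-\ell]$, where the middle equality comes from the periodicity of $\tau_{j-1}$. But $b_j$ is an $\ell$-mark by (a).

(c) Call an interval between consecutive $\ell$-marks a *gap*. Let $\gamma_i$ be the length of the gap ending at $b_{i+1}$. By (a) with $P=\ell$, for large $i$ the difference $g_i-\gamma_i$ depends only on $i\bmod m$, and all other gaps starting in segment $i$ are shorter than $2\ell$. Thus $\gamma_{i+m}>\gamma_i$ for large $i$, and $\gamma_i\to\infty$.

For large $j$, the maximum of $\gamma_{j+1},\dots,\gamma_{j+m}$ therefore exceeds the length of every gap starting before $b_{j+1}$. The first gap attaining this maximum lies in $[b_{j+1},b_{j+m+1}]$ and is longer than all earlier gaps. The factor in (c) contains this gap together with the $\ell$ symbols before it. An earlier occurrence of the factor would give an earlier gap of the same length, which is impossible. □

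### A.2 The clock

Consider the movements of $u$ and $v$ alone. In **epoch** $e=1,2,\dots$, head $v$ moves once, making $v-u=e$. Then both heads move together, at least once, until they read different symbols. The **length** of the epoch is the number of these joint moves.

**Lemma 4.** *On a proper word, all epochs are finite and their lengths are unbounded.*

*Proof.* An infinite epoch would make the word ultimately periodic. Suppose all lengths are at most $B$. In epoch $e$ we have $u\le Be$, so $v\ge(1+1/B)u$. Since $u\to\infty$ and $b_{j+1}/b_j\to1$, the difference $\Delta=\operatorname{seg}(v)-\operatorname{seg}(u)$ tends to infinity.

Take a large multiple $N$ of $m$, and consider the last move which raises $\Delta$ from $N-1$ to $N$. It brings $v$ to the start of a segment $j+N$ while $u$ is in segment $j$. Afterwards $\Delta\ge N$, so $u$ stays in segment $j$ for as long as $v$ is in segment $j+N$. An epoch moves $v$ at most $B+1$ squares. So if $N$ is large enough, this time includes $2\ell$ consecutive complete epochs.

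In the last $\ell$ of them, both heads have offsets at least $\ell$, and $v-u$ takes $\ell$ consecutive values. In one of these epochs the two offsets are therefore congruent modulo $\ell$. Since $\tau_{j+N}=\tau_j$, that epoch cannot end in a mismatch, a contradiction. □

### A.3 Trials

We first show that the procedures behave safely on every input and at every width.

**Lemma 5.** *Let $\alpha$ be any infinite word. WIDEN changes width $P\geq0$ to $P+1$. When entered at width $P\ge1$, NARROW changes the width to $P-1$ if it returns, and TRIAL preserves the width if it returns. If either fails to return, then $M$ masters $\alpha$.*

*Proof.* WIDEN has the stated effect, and an ordinary STEP preserves (1), since followers are detached from the rear. A chase move of $t_i$ occurs only if $t_i\ne t_{i-1}$, so it also preserves (1). Likewise, a true flag $F_i$ certifies that $h\ne z_i$. So SWEEP($i$) shifts $h$ toward $z_i$ without passing it.

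After the HOP in NARROW, we have $\alpha[z_0]\ne\alpha[z_1]$. If $\alpha[h]\ne\alpha[z_0]$, then $h<z_0$ and $h$ may safely move. Otherwise $\alpha[h]\ne\alpha[z_1]$, so $h>z_1$ and $h$ may safely stay. In both cases NARROW ends at width $P-1$.

Now consider MATCH. Every PROBE ends with $z_0$ on a mark, and hence with at least one flag true. So every WAIT which returns has moved the ruler and leaves $z_0$ on a mark. When MATCH is entered, the interval $(t_0,z_0]$ therefore contains a mark. Each iteration of its repeat loop which does not return preserves the number of marks in this interval. So every iteration begins with $t_0<z_0$, and (1) is preserved.

It follows that in HOP and MATCH, no head moves beyond the current position of $z_0$ except in a transition which also moves $z_0$. The clock is stationary during these procedures. Once $z_0$ has passed it, the symbols named for $z_0$ are the guesses of $M$.

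If a HOP never ends, then $\alpha$ has only finitely many $P$-marks. HOP guesses $\alpha[x-P]$ for position $x$, so $M$ masters $\alpha$. If MATCH never ends, then $z_0$ moves infinitely often because every $c_i$ is positive. Every symbol named for it is checked to be correct, so again $M$ masters $\alpha$.

Finally, suppose that every HOP ends. Then SWEEP($i$) ends, since each iteration decreases $|h-z_i|$. The chase loop ends, since each chase move decreases the nonnegative integer $\sum_i(z_0-t_i)$, which is otherwise unchanged in that loop. So there is no other way for TRIAL or NARROW to run forever. □

**Lemma 6.** *Let $\alpha$ be proper and let $P=\ell m$. If TRIAL is entered at width $P$ with $z_0$ sufficiently large, then it never returns.*

*Proof.* Take $z_0$ so large that Lemma 3 applies, and $g_j>4P$, from the segment preceding that of $z_3$ onward.

*Hops.* The first loop of HOP stops when $z_0-2P$ is a mark. By Lemma 3(a), we then have $z_0\in[b_j+2P,b_j+4P)$ for some $j$, and the second loop stops at $b_{j+1}$. So every HOP ends at the start of a segment. If it begins at $b_j$ or $b_j+1$, then its first loop stops at $b_j+2P$, and it ends at $b_{j+1}$.

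*Waits.* Consequently, each PROBE takes $z_0$ from some $b_j$ or $b_j+1$ to $b_{j+2}$. During it, both $h$ and $z_0$ visit $b_{j+1}-\ell$ and $b_{j+1}$. By Lemma 3(b), it sets $F_i$ true exactly when $h\ne z_i$.

The initial SWEEP(0) thus ends with $h=z_0$. Each later sweep takes $h$ from one end of $[z_1,z_0]$ to the other in exactly $P$ iterations, each of which advances the ruler by two segments. So every WAIT advances $z_0$ by exactly $D=4P$ segments. Note that $D$ is a multiple of $m$ and $D\ge m+2$.

*Placing the followers.* In the last WAIT of the chase loop, say from $b_j$ to $b_{j+D}$, every follower moves along with $z_0$ and reads the same symbols. In particular it reads the factor $\alpha[b_{j+1}..b_{j+m+2}]$. No follower is ahead of $z_0$, so by Lemma 3(c) all of them coincide with $z_0$. After they have been detached, MATCH is therefore entered with

$$z_0=b_J,\qquad t_i=b_{J-2^iD}\quad(0\le i\le d) \tag{3}$$

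for some $J$.

*Matching.* It suffices to show that one pass through stages $d,\dots,0$ does not return and restores (3) with $J+1$ in place of $J$. Put $G=g_J$, $G_i=g_{J-2^iD}$ for $0\le i\le d$, and $G_{d+1}=0$. The segments in (3) are all prefixes of the same word $\tau=\tau_J$. By Lemma 2(c) and (2),

$$4P<G_d<\dots<G_0<G,\qquad G=\sum_{i=0}^d w_iG_i=\sum_{i=0}^d c_i\,(G_i-G_{i+1}).$$

We first follow the movements, ignoring the return test. Stage $i$ begins with $t_0,\dots,t_i$ at offset $G_{i+1}$. For $i\ge1$, Lemma 2(b) shows that $t_i$ and $t_0$ first disagree when $t_i$ reaches the start of its next segment. For $i=0$, Lemma 3(a) shows that the next mark entered by $t_0$ is the start of its next segment. So stage $i$ has $G_i-G_{i+1}$ iterations. The total added to $c$ is $G$, and the ruler makes exactly $G$ steps. Since $c_0>0$, the last of these occurs in the last iteration of stage 0. This restores (3) with $J+1$.

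We now check the return test. In stage $d$, we have $c_d=1$, so $z_0$ and $t_0$ visit the same offsets $1,\dots,G_d$ of their segments. They read the same symbols, and by Lemma 3(a) they enter marks in the same iterations.

In the later stages, each position entered by $z_0$ before $b_{J+1}$ has offset greater than $2P$. It is not a mark, so the guess $\alpha[z_1]$ is correct. For $b_{J+1}$ the guess is

$$\alpha[t_0]=\tau_{J+1-D}(0)=\tau_{J+1}(0),$$

which is also correct. In these stages $z_0$ and $t_0$ each enter exactly one mark, both in the final iteration. So MATCH does not return. □

### A.4 Main loop

*Proof of Theorem 1.* The predictor has $4+4+1+(d+1)+1=d+11$ heads, and all its tests depend only on scanned symbols and the finite control.

Suppose an iteration of the main loop begins with $u=u'$, $v=v'$ and width 0, as the first one does. By Lemma 5, its first repeat loop calls TRIAL at widths $1,2,\dots$. If this loop ends after $L$ iterations, then $u',v'$ reread exactly the squares read by $u,v$. So, provided its calls return, the second loop calls NARROW exactly $L$ times. The next iteration of the main loop then begins with $u=u'$, $v=v'$ and width 0 again. In particular, TRIAL and NARROW are always entered at positive width.

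Let $\alpha$ be multipolynomial of degree at most $d$, and suppose that $M$ does not master it. By Lemma 5, every call of TRIAL or NARROW returns. So there are infinitely many trials. Each one moves the ruler, and hence $z_3\to\infty$.

First suppose that $\alpha$ is ultimately periodic, with period $p$. If all epochs were finite, then some epoch $e$ divisible by $p$ would begin with $u$ in the periodic part, and that epoch would never end. So some epoch is infinite, and in it the width takes every positive value. Eventually TRIAL is entered at a width divisible by $p$ with $z_3$ in the periodic part. Its first HOP never ends, a contradiction.

Now suppose that $\alpha$ is proper. By Lemma 4, infinitely many epochs have length at least $\ell m$. So TRIAL is entered at width $\ell m$ with $z_0$ arbitrarily large. By Lemma 6, one of these calls never returns, again a contradiction. Therefore $M$ masters $\alpha$. □
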